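# Bayes minimax estimators of a location vector without spherical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayes estimation of a location vector in $\mathbb R^p$, $p\ge3$, under quadratic loss. The error density is known and need not have any symmetry, and the data may be a sample of any size. We assume that the error, given the ancillary statistic, has a symmetric Stein kernel with eigenvalues in $[c,C]$. This is a two-sided matrix form of Berger's condition. With $\kappa=C/c$ and $k^*=(p-1)/\kappa^2-1$, we prove that the prior $(\|\theta\|^2+b)^{-k}$ gives an estimator dominating Pitman's whenever $0<k\le k^*$ and $b\ge C(p+k+1)$. The bound $k^*$ is optimal. More generally, among the prior densities that give minimax estimators throughout the class and at all sample sizes, there is a nonconstant one if and only if $\kappa^2<p-1$, one giving admissible estimators if and only if $\kappa^2\le2(p-1)/p$, and a proper one if and only if $\kappa^2<2(p-1)/(p+2)$. Stein's harmonic prior is shown to give an admissible minimax estimator, in every dimension $p\ge 3$ and at every sample size, for log-concave errors whose curvature varies by a factor of at most $1.02$. For i.i.d. error coordinates with a bounded Stein kernel and $p\ll b\ll p^2$, we find the critical value of $\lim k/p$ for each error law.

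**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 62C15.

**Keywords and phrases:** Bayes estimators, minimax estimators, Pitman estimator, Berger class, Stein kernel, proper priors, harmonic prior.

## 1. Introduction

Suppose that the data consist of an ancillary statistic $U$ and a vector
$$X=\theta+Z\in\mathbb R^p,\qquad E[Z\mid U]=0, \tag{1.1}$$
where the law of $(Z,U)$ is known and $p\ge3$. The loss is $\|\delta-\theta\|^2$. Samples from a location family and linear models take this form, with $X$ equal to Pitman's estimator. It has constant risk and is minimax [17]. We ask which priors give a posterior mean $\delta_\pi$ that is also minimax.

For normal errors, Stein [22] showed that superharmonic priors do. Strawderman [23] found proper priors that do when $p\ge5$, and Fourdrinier, Strawderman and Wells [15] showed that these can be Student priors.

Beyond normality, the theory has concentrated on one observation from a spherical density $f(\|x-\theta\|^2)$. Maruyama [19] and Fourdrinier, Kortbi and Strawderman [11] treated scale mixtures of normals. Maruyama and Takemura [20] treated the harmonic prior. Fourdrinier and Strawderman [14] and Fourdrinier, Mezoued and Strawderman [12, 13] worked in the Berger class [1], where $F(t)=\frac12\int_t^\infty f$ satisfies $F/f\ge c>0$.

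Our starting point is Theorem 3.1 of [12]. When $F/f$ decreases from $C$ to $c$, it gives minimaxity for the generalized $t$ prior
$$\pi_{k,b}(\theta)=(\|\theta\|^2+b)^{-k} \tag{1.2}$$
if $k\le(p-2)/(\kappa^2+2)$, where $\kappa=C/c$. This range stops well short of the harmonic exponent $(p-2)/2$ and of the proper priors, which have $k>p/2$.

Spherical symmetry excludes independent nonnormal errors. It also excludes samples in general, since the law of $Z$ given $U$ need not be spherical even when each observation is. For such problems Brown [2] proved general inadmissibility results, and Shinozaki [21] and Fathi, Goldstein, Reinert and Saumard [10] studied estimators of James–Stein type. Theorem 3.1 of [10] uses the same class of error laws as we do. The estimators there are not Bayes, and we know of no comparable result for posterior means. The difficulty is that a posterior mean now depends on the whole error law and is not a multiple of $X$.

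We solve the problem for this class. The answer is governed by
$$k^*=\frac{p-1}{\kappa^2}-1 . \tag{1.3}$$
Theorem 3.2 shows that (1.2) gives a minimax estimator for $0<k\le k^*$ and $b\ge C(p+k+1)$. Theorem 4.1 shows that no prior density which works throughout the class, at all sample sizes, can decay faster. Together they determine exactly when nonconstant, admissible and proper solutions exist (Corollary 4.1). For $\kappa=1$ the thresholds are the classical $p\ge3$ and $p\ge5$.

Section 2 sets up the model and derives a risk bound. Sections 3 and 4 contain the sufficient and the necessary conditions. Section 5 treats the harmonic prior under a stronger assumption on the errors. Section 6 gives a criterion for each law with i.i.d. coordinates and bounded kernel, as $p\to\infty$. Examples are in Section 7 and remarks in Section 8. Two auxiliary proofs are in the Appendix.

## 2. Model and generalized Bayes estimators

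For $0\le c\le C$, let $\mathcal S(c,C)$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[c,C]$.

**Definition 2.1.** The density of $Z$ belongs to the *matrix Berger class* $\mathcal B(c,C)$ if it has moments of all orders and there is a measurable map $T:\mathbb R^p\to\mathcal S(c,C)$ such that
$$E[Z\,h(Z)]=E[T(Z)\nabla h(Z)] \tag{2.1}$$
for every $C^1$ function $h$ with $h$ and $\nabla h$ polynomially bounded. Model (1.1) is in $\mathcal B(c,C)$ if the conditional density of $Z$ given $U$ is, almost surely.

The map $T$ is called a Stein kernel. For a spherical density one can take $T=(F/f)I$. Taking $h(z)=z_i\|z\|^{2j}$ and summing over $i$ gives
$$E\|Z\|^{2j+2}\le C(p+2j)\,E\|Z\|^{2j}. \tag{2.2}$$

The next lemma is known from the theory of moment maps (Klartag [18], Fathi [9]; see [10, Theorem 3.1]). A short proof is included in the Appendix.

**Lemma 2.1.** *A centered density $e^{-V}$, with $V\in C^2$, $\nabla^2V\in\mathcal S(\alpha,\beta)$ and $\alpha>0$, belongs to $\mathcal B(1/\beta,1/\alpha)$.*

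This curvature condition survives conditioning. Let
$$Y=D\theta+\xi,\qquad D^\top D=nI_p, \tag{2.3}$$
where $\xi$ has a density $e^{-V}$ on $\mathbb R^N$ with $\alpha I\le\nabla^2V\le\beta I$. A sample of size $n$ is the case where $D$ consists of $n$ stacked identity matrices. Put $\hat\theta=D^\top Y/n$ and $U=Y-D\hat\theta$. Given $U$, the density of $\hat\theta-\theta$ is proportional to $\exp\{-V(Dz+U)\}$, and its curvature lies between $n\alpha$ and $n\beta$. With $X=\hat\theta-E_0[\hat\theta\mid U]$, we obtain a model (1.1) in $\mathcal B(c,C)$, where
$$c=\frac1{n\beta},\qquad C=\frac1{n\alpha},\qquad\kappa=\frac\beta\alpha .$$
In particular, $\kappa$ does not depend on $n$.

All our risk bounds hold conditionally on $U$, so we fix $U$ and omit it from the notation. The marginal is $m(x)=E[\pi(x-Z)]$. We write $\vartheta$ for a draw from the posterior and $E^x$ for posterior expectation. For random vectors, $\operatorname{Cov}^x(a,a')=E^x[a\cdot a']-E^xa\cdot E^xa'$ and $\operatorname{Var}^x(a)=\operatorname{Cov}^x(a,a)$.

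Write $\delta_\pi(x)=x+g(x)$, and let $\nabla g$ be the Jacobian matrix of $g$. If $g$ is $C^1$, with $g$ and $\nabla g$ polynomially bounded, then (2.1) shows that the risk of $\delta_\pi$ minus the risk of $X$ is
$$\mathcal R(\theta)=E_\theta\big[Q(X,T(X-\theta))\big],\qquad Q(x,A)=\|g(x)\|^2+2\operatorname{tr}(A\nabla g(x)). \tag{2.4}$$
It therefore suffices to bound $Q(x,A)$ for each fixed $A\in\mathcal S(c,C)$.

Call $\pi$ *regular* if it is positive, bounded and $C^2$, and if $u=\nabla\log\pi$ and $H=\nabla^2\log\pi$ are bounded. Under $E^x$, the functions $u$ and $H$ are evaluated at $\vartheta$, and $T'$ stands for $T(x-\vartheta)$.

**Lemma 2.2.** *For a regular prior, $g(x)=E^x[T'u]$, formula (2.4) holds, and*
$$Q(x,A)=\|g(x)\|^2+2E^x[\operatorname{tr}(AT'H)]+2\operatorname{Cov}^x(T'u,Au). \tag{2.5}$$
*Consequently,*
$$Q(x,A)\le E^x\big[2\operatorname{tr}(AT'H)+\|T'u\|^2\big]+\operatorname{Var}^x(Au). \tag{2.6}$$

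*Proof.* By (2.1),
$$m(x)g(x)=-E[Z\pi(x-Z)]=E[T(Z)\nabla\pi(x-Z)],$$
which is the first claim. Differentiating, and using $\nabla m/m=E^xu$, we get
$$\nabla g=E^x[T'(H+uu^\top)]-g\,(E^xu)^\top .$$
Thus $g$ and $\nabla g$ are bounded and continuous, and (2.5) follows. For (2.6), bound twice the covariance by the sum of the variances, and note that $\|g\|^2+\operatorname{Var}^x(T'u)=E^x\|T'u\|^2$. □

## 3. Minimaxity results for the matrix Berger class

### 3.1. General priors

**Theorem 3.1.** *Assume that the model is in $\mathcal B(c,C)$. Let $\pi$ be a regular prior such that, on $\mathbb R^p$,*
$$\frac{\|(A-B)\nabla\pi\|^2}{\pi}+2\operatorname{tr}(AB\,\nabla^2\pi)\le0\qquad\text{for all }A,B\in\mathcal S(c,C). \tag{3.1}$$
*Then $\delta_\pi$ is minimax.*

*Proof.* Divided by $\pi$, the left side of (3.1) equals $\|Au\|^2+\|Bu\|^2+2\operatorname{tr}(ABH)$. Apply (2.6) with $\operatorname{Var}^x(Au)\le E^x\|Au\|^2$. □

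For $c=C$, this is Stein's condition $\Delta\pi\le0$. For a spherical density only scalar $A$ and $B$ occur, so it suffices that
$$(C-c)^2\|\nabla\pi\|^2/\pi+2c^2\Delta\pi\le0 .$$
This is condition (3.1) of [12] with $(C-c)^2$ in place of $C^2$. Neither symmetry of $\pi$ nor monotonicity of $F/f$ is needed.

Condition (3.1) forces $\pi$ to be superharmonic, and so it cannot reach proper priors. For these we must show that the variance in (2.6) is small.

### 3.2. Generalized $t$ priors

Put $q(\theta)=\|\theta\|^2+b$ and $b_0=C(p+k+1)$.

**Theorem 3.2.** *Assume that the model is in $\mathcal B(c,C)$ with $c>0$. Let $0<k\le k^*$ and $b\ge b_0$. Then the Bayes estimator for $\pi_{k,b}$ satisfies, for every $\theta$,*
$$\mathcal R(\theta)\le-4kC^2\left\{\frac{k^*-k}{5b+2\|\theta\|^2}+\frac{b+k(b-b_0)}{(5b+2\|\theta\|^2)^2}\right\}<0 . \tag{3.2}$$
*Hence it dominates $X$ and is minimax. It is admissible if $k\ge(p-2)/2$, and proper Bayes if $k>p/2$.*

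The proof uses two lemmas. The first shows that nothing is lost when the two kernels fail to commute.

**Lemma 3.1.** *Let $A,B\in\mathcal S(c,C)$ and $J=I-2ee^\top$, where $\|e\|=1$. Then*
$$\operatorname{tr}(AB)\ge pc^2,\qquad\operatorname{tr}(ABJ)\ge(p-1)c^2-C^2 .$$

*Proof.* First, $\operatorname{tr}(AB)\ge c\operatorname{tr}B\ge pc^2$. Next, use an orthonormal basis beginning with $e$. The terms $A_{1j}B_{1j}$ with $j\ge2$ occur in $\operatorname{tr}(ABJ)$ once with each sign. Hence
$$\operatorname{tr}(ABJ)=\operatorname{tr}(A_0B_0)-A_{11}B_{11},$$
where $A_0$ and $B_0$ are the compressions to $e^\perp$. Their eigenvalues lie in $[c,C]$, so the first inequality applies to them in dimension $p-1$. □

**Lemma 3.2.** *Assume that the model is in $\mathcal B(0,C)$ and that the prior is $\pi_{k,b}$, with $k>0$ and $b\ge b_0$. Put $w=w(x)=E^x[1/q]$. Then*
$$E^x\|\vartheta-x\|^2\le b_0,\qquad E^x\big[\|\vartheta-x\|^2/q\big]\le b_0w,\qquad\operatorname{Var}^x(u)\le4k^2b_0w^2 .$$

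*Proof.* Let $0<l\le k+1$, and let $s$ be the posterior mean of $\|\vartheta-x\|^2$ under $\pi_{l,b}$. Apply (2.1) to $h(z)=z_i\pi_{l,b}(x-z)$ and sum over $i$. This shows that $s$ is also the posterior mean of
$$\operatorname{tr}T'+(\vartheta-x)\cdot T'\nabla\log\pi_{l,b}(\vartheta).$$
Since $\|\nabla\log\pi_{l,b}\|\le l/\sqrt b$, we get $s\le Cp+Cl\sqrt{s/b}$. If $s>b$, this gives $s\le b_0\sqrt{s/b}\le\sqrt{sb}<s$, which is impossible. So $s\le b$, and then $s\le C(p+l)\le b_0$. The cases $l=k$ and $l=k+1$ are the first two claims.

For the third, apply the inversion identity
$$\left\|\frac a{\|a\|^2}-\frac{a'}{\|a'\|^2}\right\|=\frac{\|a-a'\|}{\|a\|\,\|a'\|}$$
to $a=(\theta,\sqrt b)$ and $a'=(\theta',\sqrt b)$ in $\mathbb R^{p+1}$. As $u(\theta)=-2k\theta/q(\theta)$, it gives
$$\|u(\theta)-u(\theta')\|^2\le\frac{4k^2\|\theta-\theta'\|^2}{q(\theta)q(\theta')}.$$
Average over two independent posterior draws and divide by two. The left side becomes $\operatorname{Var}^x(u)$. The right side becomes $4k^2w^2$ times the posterior variance of $\vartheta$ under $\pi_{k+1,b}$, and that variance is at most $b_0$. □

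*Proof of Theorem 3.2.* With $e=\theta/\|\theta\|$ (arbitrary when $\theta=0$), we have
$$H=-\frac{2k}q\left\{\frac bq\,I+\Big(1-\frac bq\Big)J\right\},\qquad\|u\|^2=4k^2\Big(\frac1q-\frac b{q^2}\Big).$$
Now $(p-1)c^2-C^2=C^2k^*$ and $pc^2\ge C^2(k^*+1)$. Lemma 3.1 therefore gives
$$2\operatorname{tr}(ABH)\le-4kC^2\Big(\frac{k^*}q+\frac b{q^2}\Big),\qquad A,B\in\mathcal S(c,C). \tag{3.3}$$
By Lemma 3.2, $\operatorname{Var}^x(Au)\le4k^2C^2b_0E^x[q^{-2}]$. Substituting in (2.6), we obtain
$$Q(x,A)\le-4kC^2\,E^x\left[\frac{k^*-k}q+\frac{b+k(b-b_0)}{q^2}\right].$$
Lemma 3.2 and (2.2) also give
$$E_\theta E^X[q]\le b+2b_0+2E_\theta\|X\|^2\le5b+2\|\theta\|^2 . \tag{3.4}$$
Now (3.2) follows from (2.4) and Jensen's inequality. Admissibility is Proposition A.1. □

The improvement does not fade in high dimension. If $k/p$ is bounded away from zero and $b=2b_0$, the saving (3.2) at the origin is at least a fixed fraction of the minimax risk.

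## 4. Necessary conditions

Normalize the upper bound on the kernel to one. Call a prior density *$\kappa$-minimax* if its posterior mean exists and is minimax in every model belonging to $\mathcal B(s/\kappa,s)$ for some $0<s\le1$. The scale $s$ allows for all sample sizes.

No smoothness or symmetry of the prior is assumed in this section. The relevance of differential inequalities for $\sqrt\pi$ is familiar from Brown [3, 4].

**Theorem 4.1.** *Let $\pi$ be a $\kappa$-minimax prior density. Then, in the sense of distributions,*
$$\operatorname{tr}\big(\Sigma^2\,\nabla^2\sqrt\pi\,\big)\le0\qquad\text{for every }\Sigma\in\mathcal S(1/\kappa,1). \tag{4.1}$$
*If $k^*\le0$, then $\pi$ is almost everywhere constant. If $k^*>0$, its marginal under $N(\theta,I)$ satisfies $m(x)\ge K\|x\|^{-2k^*}$ for some $K>0$ and all $\|x\|\ge1$.*

*Proof.* Fix $\Sigma$ and let $X=\theta+Z_n$, where $Z_n=Z_1/\sqrt n$ and $Z_1\sim N(0,\Sigma)$. Let $m_n$ be the marginal and $\ell_n=\log m_n$, so that $g=\Sigma\nabla\ell_n/n$. The marginal under $N(\theta,I)$ is finite, so $\pi$ is locally integrable and $m_n\to\pi$ in $L^1_{loc}$.

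Finiteness of the risk gives $\nabla\ell_n\in L^2(P_\theta)$ for every $\theta$. The Gaussian Poincaré inequality then gives $\ell_n\in L^2(P_\theta)$. Hence $W_n(\theta)=E_\theta\ell_n(X)$ is smooth, and differentiation of the normal density gives
$$\nabla W_n=E_\theta\nabla\ell_n(X),\qquad E_\theta[Z_n\cdot g(X)]=n^{-2}\operatorname{tr}(\Sigma^2\nabla^2W_n).$$
Put $I_n(\theta)=E_\theta\|\Sigma\nabla\ell_n(X)\|^2$. Jensen's inequality and minimaxity yield
$$\|\Sigma\nabla W_n\|^2\le I_n\le-2\operatorname{tr}(\Sigma^2\nabla^2W_n). \tag{4.2}$$
Thus $v_n=e^{W_n/2}$ satisfies $\operatorname{tr}(\Sigma^2\nabla^2v_n)\le0$.

To obtain (4.1), we show that $v_n\to\sqrt\pi$ in $L^1_{loc}$. Multiply the second inequality of (4.2) by $\chi^2$, where $\chi\in C_c^\infty$, and integrate by parts. With the first inequality and Cauchy–Schwarz, this gives $\int\chi^2I_n\le16\int\|\nabla\chi\|^2$. The Poincaré inequality now yields
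$$\int\chi^2(\theta)\,E\big[\{\ell_n(\theta+Z_n)-W_n(\theta)\}^2\big]\,d\theta\le\frac{\kappa^2}n\int\chi^2I_n\longrightarrow0 .$$
By continuity of translation in $L^1_{loc}$, we also have $m_n(\theta+Z_n)\to\pi(\theta)$ locally in measure, jointly in $(\theta,Z_1)$. Therefore $v_n\to\sqrt\pi$ locally in measure. Finally, $v_n^2(\theta)\le E_\theta m_n(X)$, which is bounded in $L^1_{loc}$ for $n\ge2$. So $v_n$ is locally uniformly integrable, and (4.1) follows.

The rest is the comparison argument for Pucci's extremal operators (see Cutrì and Leoni [7]). Let $v=\sqrt\pi*\rho$, where $\rho$ is a smooth compactly supported probability density. Then $v$ satisfies (4.1) pointwise. In particular it is superharmonic, and hence positive. At a point $\theta\ne0$, put $e=\theta/\|\theta\|$ and choose $\Sigma^2=\kappa^{-2}\{I+(\kappa^2-1)ee^\top\}$. This gives
$$\mathcal Lv:=\Delta v+(\kappa^2-1)\,e^\top(\nabla^2v)\,e\le0 .$$
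The uniformly elliptic operator $\mathcal L$ annihilates $\psi(\|\theta\|)$, where $\psi(r)=\int_1^rt^{-k^*-1}dt$. Let $a>0$ be the minimum of $v$ on the unit sphere. The minimum principle gives
$$v(\theta)\ge a\,\{1-\psi(\|\theta\|)/\psi(R)\},\qquad1\le\|\theta\|\le R .$$

Let $R\to\infty$. If $k^*\le0$, then $v\ge a$ outside the unit ball. The superharmonic function $v$ thus attains its minimum and is constant. As $\rho$ is arbitrary, $\pi$ is constant. If $k^*>0$, we get $v(\theta)\ge a\|\theta\|^{-k^*}$. The standard normal density dominates a multiple of $\rho$, and $\pi*\rho\ge v^2$. This gives the bound on $m$. □

**Corollary 4.1.** *Let $p\ge3$ and $\kappa\ge1$.*

1. *For $k>0$ and $b\ge p+k+1$, the prior $\pi_{k,b}$ is $\kappa$-minimax if and only if $k\le k^*$.*
2. *A nonconstant $\kappa$-minimax prior density exists if and only if $\kappa^2<p-1$.*
3. *A $\kappa$-minimax prior density whose Bayes estimator is admissible in all these models exists if and only if $\kappa^2\le2(p-1)/p$.*
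4. *A proper $\kappa$-minimax prior density exists if and only if $\kappa^2<2(p-1)/(p+2)$.*

*Proof.* The three conditions on $\kappa$ say that $k^*>0$, that $2k^*\ge p-2$ and that $2k^*>p$. Sufficiency follows from Theorem 3.2, taking $k=k^*$ in parts 2–4.

Necessity follows from Theorem 4.1. For part 1, the normal marginal of $\pi_{k,b}$ is of order $\|x\|^{-2k}$. Part 2 is immediate. For part 4, $\int\pi=\int m=\infty$ when $2k^*\le p$. For part 3, we use a standard consequence of Brown's theorem [3]: under $N(\theta,I)$, a generalized Bayes estimator is inadmissible if $m(x)\ge K\|x\|^{-a}$ for large $\|x\|$, with $K>0$ and $a<p-2$. □

## 5. The case where the prior is harmonic

Theorem 3.2 excludes $b=0$. Stein's prior $\|\theta\|^{2-p}$ needs a separate argument, because $\|u\|^2$ is not integrable under its posterior.

**Theorem 5.1.** *Let $p\ge3$. Assume that the conditional densities in (1.1) satisfy the hypothesis of Lemma 2.1 with $\beta/\alpha\le1.02$. Then the Bayes estimator for the prior $\|\theta\|^{2-p}$ is admissible, and its risk is everywhere smaller than that of $X$. In particular, this holds in (2.3), for every $n$, when $\beta/\alpha\le1.02$.*

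*Proof.* By scaling, take $\beta=1$ and $1/\alpha=\kappa=1+\varepsilon$, with $\varepsilon=0.02$. Then $T\in\mathcal S(1,\kappa)$. The prior is proportional to $\int_0^\infty\lambda^{p/2-2}e^{-\lambda\|\theta\|^2/2}d\lambda$. The posterior density of $\lambda$ is thus proportional to $\lambda^{p/2-2}L(\lambda)$, where
$$L(\lambda)=E\,e^{-\lambda\|x-Z\|^2/2}\le\min(1,K\lambda^{-p/2}).$$
Let $\delta_\lambda$ and $\Gamma_\lambda$ be the posterior mean and covariance matrix of $\vartheta$ given $\lambda$. A covariance matrix is the mean of a Stein kernel, so Lemma 2.1 gives
$$(1+\lambda)^{-1}I\le\Gamma_\lambda\le(\alpha+\lambda)^{-1}I .$$
Set
$$g_\lambda=\delta_\lambda-x,\qquad y_\lambda=\lambda\delta_\lambda,\qquad\omega=\frac\lambda{1+\lambda},\qquad G=pE^x\omega,$$
and write $\|a\|_2^2=E^x\|a\|^2$.

*Step 1: two moment relations.* We have $L'/L=-(\|\delta_\lambda\|^2+\operatorname{tr}\Gamma_\lambda)/2$. The derivative of $\lambda^{p/2-1}L$ integrates to zero over $(0,\infty)$, so
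$$E^x\big[\lambda\|\delta_\lambda\|^2+\lambda\operatorname{tr}\Gamma_\lambda\big]=p-2 . \tag{5.1}$$
The derivative of $\lambda^{p/2}L$ has a nonnegative integral over each interval $(0,R)$. Since $p\lambda-\lambda^2\operatorname{tr}\Gamma_\lambda\le p\omega$, letting $R\to\infty$ gives
$$\|y_\lambda\|_2^2\le G . \tag{5.2}$$

*Step 2: the center of shrinkage.* The Jacobian of $x\mapsto\delta_\lambda(x)$ is $I-\lambda\Gamma_\lambda$. It is symmetric, with eigenvalues in $[\alpha/(\alpha+\lambda),1/(1+\lambda)]$. So $\delta_\lambda$ has a unique zero $x_\lambda$. Integrating the Jacobian from $x_\lambda$ to $x$ and inverting, we find $B_\lambda\in\mathcal S(1,\kappa)$ such that $x-x_\lambda=\delta_\lambda+B_\lambda y_\lambda$. Equivalently,
$$g_\lambda=-B_\lambda y_\lambda-x_\lambda,\qquad\omega(x-x_\lambda)=\{I+\omega(B_\lambda-I)\}\,y_\lambda . \tag{5.3}$$
We claim that
$$\|x_\lambda\|^2\le\varepsilon^2p\,\omega . \tag{5.4}$$

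To see this, take $x=x_\lambda$ and condition on $\lambda$, so that $\vartheta$ has mean zero. By (2.1),
$$x_\lambda=\lambda E[T'\vartheta]=\lambda E\big[\{T'-(1+\varepsilon/2)I\}\vartheta\big].$$
Hence $\|x_\lambda\|^2\le\varepsilon^2\lambda^2\operatorname{tr}\Gamma_\lambda/4\le\varepsilon^2p\lambda/4$. This proves (5.4) for $\lambda\le3$.

For $\lambda>3$, let $Z'=x_\lambda-\vartheta$, taken independent of $Z$. Integration by parts gives $E\nabla V(Z')=E\nabla V(Z)=0$. The map $z\mapsto\nabla V(z)-\frac{1+\alpha}2z$ is $\frac{1-\alpha}2$-Lipschitz. Comparing its means at $Z'$ and $Z$ gives
$$(1+\alpha)^2\|x_\lambda\|^2\le(1-\alpha)^2E\|Z'-Z\|^2\le(1-\alpha)^2\big(\|x_\lambda\|^2+2p/\alpha\big).$$
So $\|x_\lambda\|^2\le\varepsilon^2p/2$, which completes (5.4).

It follows from (5.2)–(5.4) that
$$\|g_\lambda\|_2\le(1+2\varepsilon)\sqrt G,\qquad\|\omega x-y_\lambda\|_2\le2\varepsilon\sqrt G,\qquad\|y_\lambda\|\le\omega\|x-x_\lambda\| . \tag{5.5}$$

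*Step 3: the variance of $y_\lambda$.* Put $P=\|x\|^2E^x[\omega(1-\omega)]$ and $r=\|x\|^2E^x[\omega^2]/G$. By (5.2) and (5.5), $r\le(1+2\varepsilon)^2=1.0816$. We have $\lambda\operatorname{tr}\Gamma_\lambda\le\kappa p\omega$ and
$$\lambda\|\delta_\lambda\|^2\le\omega(1-\omega)\|x-x_\lambda\|^2\le(1+\varepsilon)\,\omega(1-\omega)\|x\|^2+\tfrac14(1+\varepsilon^{-1})\|x_\lambda\|^2 .$$
Thus (5.1) and (5.4) give $p-2\le(1+2\varepsilon)(P+G)$. Since $p\ge3$, this implies $P+G\ge0.32\,p$. Consequently,
$$\operatorname{Var}^x(\omega x)=G\Big(r-\frac{P+rG}p\Big)\le G\{r-0.32\min(r,1)\}\le0.873^2\,G .$$
By (5.5), $\operatorname{Var}^x(y_\lambda)\le0.913^2\,G$.

*Step 4: the risk.* We have $g=E^xg_\lambda$ and $\nabla_x\log L=-y_\lambda$. By (5.3) and (5.4), $g_\lambda$ and $y_\lambda$ are $O(1+\|x\|)$ uniformly in $\lambda$. We may therefore differentiate under the integral, and (2.4) applies. For $A\in\mathcal S(1,\kappa)$,
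$$\begin{aligned}Q(x,A)&=\|g\|^2-2\operatorname{Cov}^x(g_\lambda,Ay_\lambda)-2E^x[\lambda\operatorname{tr}(A\Gamma_\lambda)]\\&\le\|g_\lambda\|_2^2+\kappa^2\operatorname{Var}^x(y_\lambda)-2G\\&\le(1.0816+1.02^2\times0.913^2-2)\,G\le-G/20 .\end{aligned}$$
Admissibility is Proposition A.1. □

## 6. The case where the coordinates are independent

Theorem 4.1 rests on normal errors with unequal variances. We now show that the same obstruction arises from the shape of the error law alone, and we locate it for each law.

Let $X=\theta+Z$, where the coordinates of $Z$ are i.i.d. with a fixed one-dimensional density $f\in\mathcal B(0,C)$. Let $\sigma^2$ be their variance and $\Lambda$ their cumulant generating function, which is finite by (2.2). Put
$$S=\sup_{t\ne0}\frac{\Lambda'(t)}t .$$
Applying (2.1) term by term to the exponential series shows that $\Lambda'(t)/t$ is a tilted mean of $T$. Hence $\sigma^2\le S\le C$.

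**Theorem 6.1.** *In this model, let $p\to\infty$ with $k/p\to\gamma\in(0,\infty)$ and $b/p\to\infty$.*

1. *If $\gamma<\sigma^4/S^2$, the Bayes estimator for $\pi_{k,b}$ is minimax for all large $p$.*
2. *If $\gamma>\sigma^4/S^2$ and $b/p^2\to0$, it fails to be minimax for all large $p$.*

*Proof.* Introduce a variable $\lambda$ which, given $\vartheta$, is gamma with shape $k$ and rate $q/2$. Given $\lambda$, the coordinates of $x-\vartheta$ are independent, with densities proportional to $f(z)e^{tz-\lambda z^2/2}$ at $t=\lambda x_i$. Let $\mu(t,\lambda)$ and $\tau(t,\lambda)$ be the means of $z$ and $T(z)$ under this density.

*Step 1: an expansion of the risk.* All remainders below are uniform in $x$. Lemma 3.2 and Minkowski's inequality give
$$w^2\|x\|^2\le\|x\|^2E^x[q^{-2}]\le w\big(1+\sqrt{b_0/b}\big)^2=w\,(1+o(1)). \tag{6.1}$$
Since $E^x\lambda^2=4k(k+1)E^x[q^{-2}]$ and $q\ge b$, we have
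$$E^x\lambda=2kw,\qquad pE^x\lambda^2=o(p^2w),\qquad\|x\|^2E^x\lambda^2\le(4+o(1))k^2w . \tag{6.2}$$

The kernel of $Z$ is $\operatorname{diag}(T(Z_i))$, so take $A$ diagonal in (2.5). By Lemma 3.2 and Cauchy–Schwarz, the covariance term is at most $8C^2k^2w\sqrt{b_0/b}=o(p^2w)$ in absolute value. The trace term equals
$$-2E^x\Big[\lambda\sum_iA_{ii}\,\tau(\lambda x_i,\lambda)\Big]+O(pw).$$
The function $\tau$ is bounded, is $C^1$ near the origin, and has $\tau(0,0)=\sigma^2$. Hence $|\tau(t,\lambda)-\sigma^2|\le K(|t|+\lambda)$. Using $\sum_i|x_i|\le\sqrt p\,\|x\|$ and (6.2), we obtain
$$Q(x,A)=\|g\|^2-4k\sigma^2w\operatorname{tr}A+o(p^2w).$$

By (6.1) and $w\le1/b$, we have $w(x)\le5/(b+\|x\|^2)$. Also $b+\|\theta\|^2\le2(1+\|Z\|^2/b)(b+\|X\|^2)$. Together with (2.2) and (3.4), this gives
$$\{E_\theta w(X)^2\}^{1/2}\le\frac K{b+\|\theta\|^2}\le5K\,E_\theta w(X). \tag{6.3}$$
The sum $\sum_iT(Z_i)$ has mean $p\sigma^2$ and variance $O(p)$. So Cauchy–Schwarz yields, uniformly in $\theta$,
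$$\mathcal R(\theta)=E_\theta\|g(X)\|^2-(4\gamma\sigma^4+o(1))\,p^2E_\theta w(X). \tag{6.4}$$

*Step 2: part 1.* For each $\eta>0$ there is a constant $K_\eta$ such that
$$|\mu(t,\lambda)|\le(S+\eta)|t|+K_\eta\lambda\qquad(t\in\mathbb R,\ \lambda\ge0). \tag{6.5}$$
To prove this, let $\mu_-(t)$ and $\mu_+(t)$ be the means of the density proportional to $f(z)e^{tz}$, restricted to $z<0$ and to $z>0$. Since $e^{-\lambda z^2/2}$ decreases in $|z|$,
$$\mu_-(t)\le\mu(t,\lambda)\le\mu_+(t).$$
As $t\to+\infty$, $\mu_-(t)$ stays bounded and $\mu_+(t)=(1+o(1))\Lambda'(t)+o(1)$. The case $t\to-\infty$ is symmetric. This proves (6.5) for large $|t|$. For bounded $t$, the function $\mu$ is bounded and is $C^1$ up to $\lambda=0$, so $|\mu(t,\lambda)-\Lambda'(t)|\le K\lambda$. This completes (6.5).

As $g_i(x)=-E^x\mu(\lambda x_i,\lambda)$, (6.2) and (6.5) give $\|g\|^2\le\{4(S+\eta)^2+o(1)\}k^2w$. Choose $\eta$ with $\gamma(S+\eta)^2<\sigma^4$. Then (6.4) is negative for all $\theta$ once $p$ is large.

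*Step 3: part 2.* Choose $t\ne0$ with $\gamma\Lambda'(t)^2>\sigma^4t^2$, and let $\theta=(2k/t,0,\dots,0)$. Under the joint law of $(X,\vartheta,\lambda)$, both $\|X-\theta\|$ and $\|\vartheta-\theta\|$ are $O_P(\sqrt p)$. Hence $q(\vartheta)/\|\theta\|^2\to1$, $\lambda\to0$ and $\lambda X_1\to t$ in probability.

By (6.2), (6.3) and (6.5), $\mu(\lambda X_1,\lambda)$ is bounded in $L^2$. It therefore converges to $\Lambda'(t)$ in $L^1$, and so $\liminf E_\theta\|g\|^2\ge\Lambda'(t)^2$. Similarly, (6.1) and the $L^2$ bound (6.3) give $\limsup p^2E_\theta w\le t^2/(4\gamma^2)$. Thus (6.4) yields
$$\liminf\mathcal R(\theta)\ge\Lambda'(t)^2-\sigma^4t^2/\gamma>0 .\qquad\square$$

## 7. Illustrating the theorems

### 7.1. Sampling densities

**Example 1: spherical densities.** The four densities of [12, Section 5.1] are in $\mathcal B(c,C)$ with $C=F(0)/f(0)$. For $f(t)\propto(t+8)e^{-t/2}$ we have $\kappa=5/4$. When $p=12$, the bound of [12] is $k\le2.80\ldots$. Theorem 3.2 allows $k\le6.04$ for $b\ge b_0$, and so includes proper priors.

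**Example 2: skewed errors.** In (2.3), let the errors be independent with the skew-normal density $2\phi(z)\Phi(az)$. Since $0<-(\log\Phi)''<1$, we may take $\kappa=1+a^2$. For $a=1/2$, one prior gives an admissible minimax estimator for every $n$ when $p\ge5$. It can be chosen proper when $p\ge12$. A general full-rank design reduces to (2.3) by reparametrization, under the loss $\|D(\delta-\theta)\|^2$.

**Example 3: contaminated normal coordinates.** Let the coordinates be independent with law $(1-\eta)N(0,c)+\eta N(0,C)$, where $0<\eta<1$. The kernel is a weighted average of $c$ and $C$, so Theorem 3.2 applies. Here $S=C$, and the critical value in Theorem 6.1 tends to $1/\kappa^2$ as $\eta\to0$. Thus, for $p\ll b\ll p^2$, the leading term of $k^*$ cannot be improved even for symmetric i.i.d. coordinates.

**Example 4: uniform coordinates.** On $[-1,1]$ we have $T(z)=(1-z^2)/2$ and $\Lambda'(t)=\coth t-1/t$. Hence $S=\sigma^2=1/3$. The critical value is $\gamma=1$, as for normal errors, and proper Student priors give minimax estimators for large $p$.

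### 7.2. Prior densities

**Example 5: multiple shrinkage.** By (3.3), $\pi_{k,b}$ satisfies (3.1) for every $b>0$ when $0<k\le k^*/2$. The solutions of (3.1) form a translation invariant convex cone. So, for any finite measure $\nu\neq0$, the prior $\int\pi_{k,b}(\theta-a)\,\nu(da)$ gives a minimax estimator. This extends George's multiple shrinkage [16] to nonspherical errors.

**Example 6: power priors.** Letting $b\downarrow0$ and applying Fatou's lemma shows that $\|\theta\|^{-2k}$ gives a minimax estimator for $0<k\le k^*/2$. For $\kappa=1$, this is the full superharmonic range.

## 8. Concluding remarks

Two-sided bounds on a Stein kernel can replace spherical symmetry in the theory of Bayes minimax estimation, and the ratio of the bounds determines how fast a prior may decay. For $\kappa=1$, Theorem 3.2 gives Student priors with up to $p-4$ degrees of freedom, as in [15]. As $p$ grows, the thresholds for admissible and for proper solutions both tend to $\kappa=\sqrt2$.

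There are three limitations. First, the prior is common to the whole class, but the estimator uses the error density, which must be known. Second, the upper bound on the kernel excludes logistic and Student errors. Third, Corollary 4.1 concerns the class as a whole. A particular density may allow more, as Example 4 shows.

The constant $1.02$ in Theorem 5.1 is not optimized. Since Theorem 4.1 uses only normal errors, the best constant in dimension $p$ is at most $\{2(p-1)/p\}^{1/2}$. We do not know whether the harmonic prior attains it.

## Appendix A: Miscellaneous results

*Proof of Lemma 2.1.* We use Caffarelli's contraction theorem [6]: if $\nabla^2\varphi\le aI$ and $\nabla^2V\ge a'I$ with $a'>0$, the optimal quadratic transport map from the density proportional to $e^{-\varphi}$ to the density $e^{-V}$ is $\sqrt{a/a'}$-Lipschitz.

Let $\mathcal K$ be the set of $C^{1,1}$ functions with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi\in\mathcal S(1/\beta,1/\alpha)$ almost everywhere. It is convex and compact in $C^1_{loc}$. For $\varphi\in\mathcal K$, let $Y$ have density proportional to $e^{-\varphi}$, and let $\nabla\psi$ be the optimal map from $Y$ to $Z$. The contraction theorem, applied to this map and to its inverse, gives $\nabla^2\psi\in\mathcal S(1/\beta,1/\alpha)$.

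Let $y_0$ be the minimizer of $\psi$. Then $\varphi\mapsto\psi(\cdot+y_0)-\psi(y_0)$ maps $\mathcal K$ into itself. It is continuous, because the optimal maps are uniformly Lipschitz, have mean zero, and are unique. The Schauder–Tychonoff theorem gives a fixed point, for which $\nabla\varphi(Y-y_0)$ has the law of $Z$. Since $E\nabla\varphi(Y-y_0)=0=E\nabla\varphi(Y)$, strong convexity forces $y_0=0$.

We may thus write $Z=\nabla\varphi(Y)$. Integration by parts gives $E[Zh(Z)]=E[\nabla^2\varphi(Y)\nabla h(Z)]$. Take $T(z)=E[\nabla^2\varphi(Y)\mid Z=z]$. □

The last result uses Blyth's method, with the cutoff of Brown and Hwang [5] and a symmetrization in the manner of Eaton [8].

**Proposition A.1.** *Assume that the model is in $\mathcal B(0,C)$. Let $\pi=\pi_{k,b}$, with either $b>0$ and $k\ge(p-2)/2$, or $b=0$ and $k=(p-2)/2$. If $\delta_\pi$ has bounded risk, it is admissible.*

*Proof.* Put $r=\max(1,\|\theta\|)$ and $h_j(\theta)=(1-\log r/\log j)_+$. Let $\rho_j$ be the excess Bayes risk of $\delta_\pi$ under the finite prior $\pi h_j^2$. We bound it conditionally on $U$, with constants free of $U$.

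Let $\vartheta$ and $\vartheta'$ be independent draws from the posterior under $\pi$. The Bayes estimator for $\pi h_j^2$ differs from $\delta_\pi$ by
$$\frac{E^x[(\vartheta-\vartheta')\{h_j^2(\vartheta)-h_j^2(\vartheta')\}]}{2E^x[h_j^2]},$$
and its marginal is $mE^x[h_j^2]$. Cauchy–Schwarz therefore gives
$$\rho_j\le\int m(x)\,E^x\big[\|\vartheta-\vartheta'\|^2\{h_j(\vartheta)-h_j(\vartheta')\}^2\big]\,dx .$$
Let $Z'$ be an independent copy of $Z$, and put $\theta'=\theta+Z-Z'$. By symmetry, the right side equals
$$2\int\pi(\theta)\,E\left[\|Z-Z'\|^2\{h_j(\theta)-h_j(\theta')\}^2\,\frac{\pi(\theta')}{m(\theta+Z)}\,\mathbf 1_{\{\|\theta'\|>\|\theta\|\}}\right]d\theta .$$
The integrand vanishes unless $\|\theta\|<j$ and $\|\theta'\|>r$. On that set,
$$|h_j(\theta)-h_j(\theta')|\le\frac{\|Z-Z'\|}{r\log j},\qquad\frac{\pi(\theta')}{m(\theta+Z)}\le2\big(1+\|Z\|+\sqrt{2pC}\big)^{2k}.$$
The second bound uses $P(\|Z\|^2\le2pC)\ge1/2$. By (2.2),
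$$\rho_j\le\frac K{(\log j)^2}\int_{\|\theta\|<j}\frac{\pi(\theta)}{r^2}\,d\theta=O\Big(\frac1{\log j}\Big).$$

Suppose now that $\delta$ has risk no larger than that of $\delta_\pi$. Comparing $\delta_\pi$ with $(\delta+\delta_\pi)/2$ gives
$$\int\pi h_j^2\,E_\theta\|\delta-\delta_\pi\|^2\,d\theta\le4\rho_j\longrightarrow0 .$$
As $h_j\uparrow1$ and $m>0$, the two estimators agree for almost every value of $U$ and Lebesgue almost every $x$. They therefore have the same risk function. □
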